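\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{A Short Proof of Optimal Variance Reduction\\ in Online Controlled Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin and Ba proved that their cross-fitted estimators for count and ratio metrics are asymptotically normal, admit consistent variance estimators, and are semiparametrically efficient whenever the fitted regressions are consistent in $L_2$, at any rate. We give a short, self-contained proof from two algebraic identities. The first yields both the limit law and the consistency of the variance estimator. The second expresses the change in a potential-outcome mean between two distributions as a single integral, with no remainder. The efficient influence function can be read off from it, whether or not the propensity score is known. The results for stable denominators and for count metrics then follow by substitution. No existing efficiency bound or cross-fitting theorem is used.
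\end{abstract}

\section{Introduction}

Effects measured in A/B tests are often small relative to their standard errors, so experimenters use pre-treatment covariates to remove predictable noise \citep{deng2013}. \citet{jinba} showed how to do this optimally with machine learning, for differences of means and for differences of ratios of means. Their main result has two halves. If the fitted regressions converge to any fixed functions, the estimators give valid confidence intervals. If those functions are the true regressions, the asymptotic variance equals the semiparametric bound.

Their proof treats three estimands in turn. Each has its own argument for the limit law and for the variance estimator. One efficiency bound is quoted from \citet{hahn}. The other two are found by factoring the likelihood, differentiating the estimand, and checking a candidate influence function against four components of the score.

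This paper asks: \emph{how much of that work follows from the algebra of the estimator alone?} It turns out that almost all of it does. All three estimators are built from the augmented outcome
\[
\text{prediction}+\frac{\text{arm indicator}}{\text{propensity}}\times(\text{outcome}-\text{prediction}).
\]
Changing the prediction and the propensity one at a time gives identity~\eqref{eq:sample}, and with it the inference. Taking the prediction from one distribution and the propensity from another gives identity~\eqref{eq:exact}, and with it the bound. The remaining tools are those of a first course in probability.

Section~\ref{sec:setting} fixes the setting and discusses earlier work. Section~\ref{sec:count} presents the two identities for the mean of a count metric in one arm. Section~\ref{sec:ratio} states the main result, Theorems~\ref{thm:inference} and~\ref{thm:optimal}, and Section~\ref{sec:sda} specializes it to the other two estimands. Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

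\section{Problem setting and related work}\label{sec:setting}

\subsection{Count and ratio metrics}

Unit $i\le n$ has covariates $X_i$ and potential outcomes $V_i(w)=(Y_i(w),Z_i(w))^\top$ for $w\in\{0,1\}$. The units $(X_i,V_i(0),V_i(1))$ are i.i.d. We observe $X_i$, the treatment $T_i\in\{0,1\}$, and $V_i=V_i(T_i)$. Write $m_w=\E[V(w)]$, and use superscripts $Y$ and $Z$ for the coordinates of a vector. Throughout, $m_w^Z\ne0$ and $\E|V(w)|^2<\infty$. The moment condition is implicit in the variance formulas of \citet{jinba}.

\paragraph{Count metrics.} Each of $Y$ and $Z$ is a count metric, such as the clicks or the pageviews of a user. The treatment effect on $Y$ is $\tau=m_1^Y-m_0^Y$.

\paragraph{Ratio metrics.} With $r(y,z)=y/z$, the treatment effect on the ratio is
\[
\delta=r(m_1)-r(m_0).
\]
The \emph{stable denominator assumption} (SDA) says that $Z(1)=Z(0)=Z$. Under it the target is $\delta'=\tau/\E[Z]$.

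\paragraph{Notation.} Let $I_w=1\{T=w\}$, let $n_w$ be the size of arm $w$, and put $\hat p_w=n_w/n$. For an array $u=(u_i)_{i\le n}$, write $\Pn u$ for its average and $\|u\|_n^2=\Pn|u|^2$. Let $\Pi u$ be the array obtained by subtracting from each $u_i$ the average over the arm of unit $i$. As $\Pi$ is an orthogonal projection, $\|\Pi u\|_n\le\|u\|_n$. The population $L_2$ norm is $\|\cdot\|_2$. Estimators may be defined arbitrarily when a denominator vanishes, an event whose probability will tend to zero.

\subsection{Related work}

The augmented outcome is due to \citet{rrz}, and its double robustness is well known \citep{bang}. The bound for $\tau$ is in \citet{hahn}; see also \citet{tsiatis}. \citet{wager} showed that held-out predictions give efficiency in experiments without a rate condition. \citet{dml} developed cross-fitting in general, and \citet{bannick} treat the vector of arm means with possibly misspecified limits. Our conditional second-moment bound is the standard device of this literature. Linearizing a ratio metric is also standard \citep{deng2018}. \citet{najmi} use it to find the best member of a class of adjusted estimators, which is a narrower form of optimality than the one proved here.

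The shortest earlier route to the full result that we know combines a cross-fitting limit theorem for the arm means with the derivation of influence functions reviewed by \citet{kennedy}. That derivation establishes a von Mises expansion and then shows that its remainder has derivative zero along submodels. The remainder involves the perturbations of both the propensity and the outcome regression. One must then add an argument for the variance estimators and treat the stable denominator. Among recent accounts, \citet{nabi} uses the three-part decomposition of the score, and \citet{chen} relate pathwise differentiability to Neyman orthogonality under regularity conditions, which they verify for $\tau$.

Our proof removes three pieces of this route. There is no remainder, and the perturbed outcome regression is never computed, bounded or differentiated. The variance estimator needs no expansion of its own. The stable denominator needs no separate theorem.

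We claim novelty only for this arrangement. Identity~\eqref{eq:exact} is the difference of the two halves of double robustness, and for a known propensity it is the familiar unbiasedness of the augmented outcome. Exact identities in a similar spirit appear in \citet{vdl}. The bounded linear submodels that we use are from \citet[Chapter~25]{vdv}.

\section{Variance reduction for count metrics}\label{sec:count}

We begin with the mean $m_w$ of a single arm. All operations in this section act on the two count metrics $Y$ and $Z$ separately. For a prediction $f$ and a positive function or constant $\pi$, define the augmented outcome
\[
S_w(f,\pi)=f(X)+\frac{I_w}{\pi(X)}\big(V-f(X)\big).
\]

\subsection{Estimation procedure}

The procedure is that of \citet{jinba}. Split the indices into a fixed number $K$ of folds $\cD^{(k)}$. Fold $k$ has $n^{(k)}$ units, of which $n_w^{(k)}$ are in arm $w$. Fit a regression $\hat\mu_w^{(k)}$ of $V(w)$ on $X$ from the data outside fold $k$, possibly using an independent random seed. For $i\in\cD^{(k)}$ put $\hat\mu_w(X_i)=\hat\mu_w^{(k)}(X_i)$. Finally, set
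\[
\hat S_w=S_w(\hat\mu_w,\hat p_w),\qquad \hat m_w=\Pn\hat S_w .
\]
The coordinates of $\hat S_1$ and $\hat S_0$ are the variables $A_i,B_i$ and $C_i,D_i$ in their Section~4.

\subsection{Asymptotic inference}

\begin{assumption}[Design]\label{a:design}
The treatments and the folds are jointly independent of the units. For all $w$ and $k$, we have $\hat p_w\pto p_w\in(0,1)$ and $n_w^{(k)}=n_w/K+O_P(\sqrt n)$.
\end{assumption}

This covers Bernoulli and completely randomized experiments. The data may be split evenly at random within each arm, as Jin and Ba do, or without regard to the arms.

\begin{assumption}[Convergence]\label{a:conv}
There are fixed square-integrable functions $\mu_w^*$ with $\|\hat\mu_w^{(k)}-\mu_w^*\|_2\pto0$ for all $w$ and $k$.
\end{assumption}

The limit $\mu_w^*$ may have a bias $b_w=\E[\mu_w^*(X)]-m_w$. Remove it, and define
\[
f_w=\mu_w^*-b_w,\qquad \Psi_w=S_w(f_w,p_w)-m_w,\qquad \Delta_w=\hat\mu_w(X)-\mu_w^*(X).
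\]
Both $f_w(X)-m_w$ and $V(w)-f_w(X)$ are centered, so $\Psi_w$ has mean zero in either arm. In $\hat S_w$, replace first $\hat\mu_w$ by $f_w$ and then $\hat p_w$ by $p_w$. This gives our first identity, valid for every unit:
\begin{equation}\label{eq:sample}
\hat S_w-m_w-\Psi_w=\Big(1-\frac{I_w}{\hat p_w}\Big)(b_w+\Delta_w)+\Big(\frac1{\hat p_w}-\frac1{p_w}\Big)I_w\big(V-f_w(X)\big).
\end{equation}
The term in $b_w$ need not be small, but both $\Pn$ and $\Pi$ annihilate it. For this reason the same identity controls the estimator and its standard error.

\begin{proposition}\label{p:sample}
Under Assumptions~\ref{a:design} and~\ref{a:conv},
\[
\hat m_w-m_w=\Pn\Psi_w+o_P(n^{-1/2})\qquad\text{and}\qquad\|\Pi(\hat S_w-\Psi_w)\|_n=o_P(1).
\]
\end{proposition}

\subsection{Optimality: an exact identity}\label{sec:exact}

An efficiency bound depends on how the estimand changes with the law of the data. Here we let the treatment depend on the covariates. For a law $Q$ of $(X,T,V)$, write
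\[
\pi_w^Q(x)=Q(T=w\mid X=x),\qquad \mu_w^Q(x)=\E_Q[V\mid X=x,T=w],\qquad m_w(Q)=\E_Q[\mu_w^Q(X)].
\]
Let $\cM$ be the set of laws with $\pi_w^Q>0$, $\E_Q[I_w|V|^2/\pi_w^Q(X)]<\infty$ and $m_w^Z(Q)\neq0$ for both $w$. We take versions of $\pi_w^Q$ and $\mu_w^Q$ that are everywhere positive and everywhere finite, respectively.

These are exactly the observed laws that arise in Section~\ref{sec:setting} when $T$ is independent of $(V(0),V(1))$ given $X$ and both propensities are positive. Indeed, any $Q\in\cM$ is obtained by drawing $V(0)$, $V(1)$ and $T$ independently given $X$ from the corresponding conditional laws. In that setting $m_w(Q)=\E[V(w)]$.

\begin{proposition}\label{p:exact}
Let $P,Q\in\cM$. If $S_w(\mu_w^P,\pi_w^Q)$ is integrable under both laws, then
\begin{equation}\label{eq:exact}
m_w(Q)-m_w(P)=\int S_w\big(\mu_w^P,\pi_w^Q\big)\,d(Q-P).
\end{equation}
\end{proposition}

The usual von Mises expansion has $\pi_w^P$ in place of $\pi_w^Q$, and it carries the remainder $\E_Q[(1-\pi_w^Q/\pi_w^P)(\mu_w^Q-\mu_w^P)]$. Taking the two arguments from different laws removes this term.

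\section{Variance reduction for ratio metrics: without SDA}\label{sec:ratio}

\subsection{Estimation procedure}

Put $a_w=\nabla r(m_w)=\big(1/m_w^Z,\,-m_w^Y/(m_w^Z)^2\big)^\top$, and let $\hat a_w$ be any consistent estimator of $a_w$. The point estimator and the variance estimator are
\[
\hat\delta=r(\hat m_1)-r(\hat m_0),\qquad \hat\sigma^2=\|\Pi d\|_n^2,\quad\text{where } d=\hat a_1^\top\hat S_1-\hat a_0^\top\hat S_0 .
\]
Jin and Ba use $\hat a_w=\nabla r(\bar Y_w,\bar Z_w)$, where bars denote averages over arm $w$. With this choice $d_i$ is their $d_{T_i,i}$, and $\hat\sigma^2$ is their $\hat\sigma_\delta^2$.

\subsection{Asymptotic inference}

Define
\[
\phi=a_1^\top\Psi_1-a_0^\top\Psi_0,\qquad \sigma^2=p_1v_1+p_0v_0,
\]
where $v_w$ is the variance of $\phi$ for a unit assigned to arm $w$. This $\phi$ is the influence function $\phi_\delta$ of Jin and Ba. It is centered in each arm, so $\sigma^2=\Var(\phi)$ under Bernoulli assignment.

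\begin{theorem}[Asymptotic inference]\label{thm:inference}
Under Assumptions~\ref{a:design} and~\ref{a:conv},
\[
\hat\delta-\delta=\Pn\phi+o_P(n^{-1/2}),\qquad \sqrt n(\hat\delta-\delta)\dto N(0,\sigma^2),\qquad \hat\sigma^2\pto\sigma^2 .
\]
If $\sigma>0$, the coverage of the interval $\hat\delta\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ tends to $1-\alpha$.
\end{theorem}

The original proof also needs $\sigma>0$ at the point where it studentizes.

\subsection{Optimality}

\begin{assumption}[Consistency]\label{a:consist}
Assumption~\ref{a:conv} holds with $\mu_w^*(x)=\E[V(w)\mid X=x]$.
\end{assumption}

For $P\in\cM$, with $m_w$ and $a_w$ evaluated at $P$, define
\begin{equation}\label{eq:eif}
\phi^\dagger=a_1^\top\big\{S_1(\mu_1^P,\pi_1^P)-m_1\big\}-a_0^\top\big\{S_0(\mu_0^P,\pi_0^P)-m_0\big\},\qquad \sigma_\dagger^2=\E_P[(\phi^\dagger)^2].
\end{equation}

\begin{theorem}[Semiparametric efficiency]\label{thm:optimal}
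Suppose that the $T_i$ are i.i.d.\ Bernoulli$(p_1)$ and that Assumptions~\ref{a:design} and~\ref{a:consist} hold. Let $P$ be the law of $(X,T,V)$. Then $\sqrt n(\hat\delta-\delta)\dto N(0,\sigma_\dagger^2)$. Moreover, $\phi^\dagger$ is the efficient influence function for $\delta$, so $\sigma_\dagger^2$ is the semiparametric variance bound.
\end{theorem}

Jin and Ba also obtain the bound for covariate-dependent assignment. Theorem~\ref{thm:bound} in Appendix~\ref{app:bound} proves it in that generality.

\section{Variance reduction for ratio metrics: with SDA}\label{sec:sda}

A stable denominator is unaffected by the treatment, so it can serve as a covariate, and it then predicts itself without error. We therefore make the substitution
\begin{equation}\label{eq:sub}
X\ \text{replaced by}\ (X,Z),\qquad \hat\mu_w^{Z}(x,z)=z .
\end{equation}
Then $\hat S_1^Z=\hat S_0^Z=Z$. Put $\Gamma=\hat S_1^Y-\hat S_0^Y$ and $\bar Z=\Pn Z$, and choose $\hat a_w=\nabla r(\bar Y_w,\bar Z)$. The quantities of Section~\ref{sec:ratio} become
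\begin{equation}\label{eq:sda}
\hat\delta=\frac{\Pn\Gamma}{\bar Z},\qquad
d=\frac{\Gamma}{\bar Z}-\frac{\bar Y_1-\bar Y_0}{\bar Z^2}\,Z,\qquad
\phi=\frac{\Psi_1^Y-\Psi_0^Y}{\E Z}-\frac{\tau}{(\E Z)^2}\,(Z-\E Z).
\end{equation}
These are the estimator $\hat\delta'$, the variables $g_{T_i,i}$ and the influence function in Section~5 and Appendix~A of \citet{jinba}.

\begin{corollary}[Stable denominator]\label{c:sda}
Under SDA, Theorems~\ref{thm:inference}, \ref{thm:optimal} and~\ref{thm:bound} hold for $\delta'$ with the substitution~\eqref{eq:sub}. Assumptions~\ref{a:conv} and~\ref{a:consist} are needed only for the regressions of $Y(w)$ on $(X,Z)$. The bound is that of the model in which SDA is known to hold.
\end{corollary}

The special case $Z\equiv1$ returns us to the treatment effect on a count metric. Jin and Ba give two estimators for it. One is $\tilde\theta=\Pn\Gamma$. The other is $\hat\theta=K^{-1}\sum_k\hat\theta^{(k)}$, where $\hat\theta^{(k)}$ averages $\Gamma$ over fold $k$ with $n_w^{(k)}/n^{(k)}$ in place of $\hat p_w$.

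\begin{corollary}[Count metrics]\label{c:count}
With $Z\equiv1$, Corollary~\ref{c:sda} holds for $\tau$ and for both $\tilde\theta$ and $\hat\theta$. Omitting the superscript $Y$,
\[
\sigma^2=\sum_{w=0}^1\frac1{p_w}\Var\big(Y(w)-p_0\mu_1^*(X)-p_1\mu_0^*(X)\big).
\]
The estimator $\hat\sigma^2$ is the same expression with $\hat p_w$, $\hat\mu_w$ and empirical variances within the arms.
\end{corollary}

\section{Conclusions}\label{sec:conclusion}

The inference and optimality theorems of Jin and Ba for all three estimands follow from identities~\eqref{eq:sample} and~\eqref{eq:exact}. The argument also gives inference for ratio metrics under complete randomization. It uses nothing about $r$ except differentiability, so it applies to other smooth contrasts of arm means, such as relative lifts. We have not revisited their separate results on finite-sample bias and on linear adjustment.

\appendix

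\section{Proof of asymptotic inference}\label{app:inference}

\begin{proof}[Proof of Proposition~\ref{p:sample}]
Fix an arm $w$ and one coordinate, and drop the subscript $w$ from the terms of~\eqref{eq:sample}. The array $(1-I/\hat p)b$ has average zero and is constant within each arm, so $\Pn$ and $\Pi$ both annihilate it. Also $\Pi m=0$. It suffices to show that each of the two remaining terms on the right has average $o_P(n^{-1/2})$ and norm $\|\cdot\|_n=o_P(1)$.

Consider the last term. Given the treatments, $\sum_iI_i(V_i-f(X_i))$ is a sum of at most $n$ centered i.i.d.\ variables with finite variance. Hence $I(V-f(X))$ has average $O_P(n^{-1/2})$ and norm $O_P(1)$. Its coefficient $1/\hat p-1/p$ is $o_P(1)$.

The other term is $-c_i\Delta_i/\hat p$, where $c_i=I_i-\hat p\in[-1,1]$. By Assumption~\ref{a:design},
\[
C_k:=\sum_{i\in\cD^{(k)}}c_i=n_w^{(k)}-\hat p\,n^{(k)}=O_P(\sqrt n).
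\]
Let $\cF_k$ be generated by the treatments, the folds, the seeds and the units outside fold $k$. Given $\cF_k$, the $c_i$ are fixed, and the $\Delta_i$ in fold $k$ are i.i.d.\ with second moment $\epsilon_k^2=\|\hat\mu^{(k)}-\mu^*\|_2^2=o_P(1)$. Their variance and their squared mean are each at most $\epsilon_k^2$. Therefore
\[
\E\bigg[\Big(\sum_{i\in\cD^{(k)}}c_i\Delta_i\Big)^2+\sum_{i\in\cD^{(k)}}c_i^2\Delta_i^2\ \bigg|\ \cF_k\bigg]\le(2n+C_k^2)\,\epsilon_k^2=o_P(n).
\]
The variable $A$ inside this expectation is then $o_P(n)$, because for every $\eta>0$,
\[
\Pr(A>\eta n)\le\E\min\big\{1,\ \E[A\mid\cF_k]/(\eta n)\big\}\to0 .
\]
Summing over the $K$ folds gives $\Pn(c\Delta)=o_P(n^{-1/2})$ and $\|c\Delta\|_n=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inference}]
Given the treatments, the $\Psi_{w,i}$ are independent and centered, with one of two fixed square-integrable laws. Hence $\Pn\Psi_w=O_P(n^{-1/2})$ and $\|\Psi_w\|_n=O_P(1)$. Proposition~\ref{p:sample} and the differentiability of $r$ at $m_w$ give $\hat\delta-\delta=\Pn\phi+o_P(n^{-1/2})$.

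Let $\chi_w$ be the characteristic function of $\phi$ in arm $w$. Given the treatments, $\sqrt n\,\Pn\phi$ has characteristic function
\[
\prod_{w}\chi_w(u/\sqrt n)^{n_w}=\prod_w\Big(1-\frac{u^2v_w}{2n}+o(1/n)\Big)^{n_w}\pto e^{-u^2\sigma^2/2}.
\]
Taking expectations proves the normal limit, by bounded convergence.

For the variance estimator, the triangle inequality and Proposition~\ref{p:sample} give
\[
\big|\hat\sigma-\|\Pi\phi\|_n\big|\le\sum_w\Big(|\hat a_w|\,\|\Pi(\hat S_w-\Psi_w)\|_n+|\hat a_w-a_w|\,\|\Psi_w\|_n\Big)=o_P(1).
\]
The law of large numbers in each arm gives $\|\Pi\phi\|_n^2\pto p_1v_1+p_0v_0$. Coverage follows from Slutsky's lemma.
\end{proof}

\section{Semiparametric variance bounds}\label{app:bound}

\subsection{Background and definitions}

Fix $P\in\cM$, and write $\E$, $\mu_w$, $\pi_w$ for $\E_P$, $\mu_w^P$, $\pi_w^P$. We consider the model $\cM$, in which the propensity is unknown, and its submodel $\cM_\pi$, in which the propensity is known to be $\pi_w$.

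The \emph{tangent space} of a family of submodels through $P$ is the closed linear span of their scores in $L_2(P)$. The \emph{efficient influence function} is the element of this space whose inner product with each score is the derivative of the estimand along the corresponding submodel. Its variance is the \emph{semiparametric variance bound} \citep{bkrw,vdv}.

We compute with the \emph{tilts} $dP_t=(1+th)\,dP$, where $h$ is bounded, $\E h=0$ and $|t|$ is small. The score of a tilt is $h$. Lemma~\ref{l:paths} shows that general regular submodels give the same answer.

\subsection{Semiparametric variance bound for $\delta$}

\begin{proof}[Proof of Proposition~\ref{p:exact}]
Let $S=S_w(\mu_w^P,\pi_w^Q)$. Under $Q$ the propensity is correct, so
\[
\E_Q[S\mid X]=\mu_w^P(X)+\big(\mu_w^Q(X)-\mu_w^P(X)\big)=\mu_w^Q(X).
\]
Under $P$ the regression is correct, so $\E_P[S\mid X,T]=\mu_w^P(X)$. Take expectations and subtract.
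\end{proof}

\begin{theorem}\label{thm:bound}
Let $P\in\cM$ have $\sigma_\dagger^2<\infty$. In both $\cM$ and $\cM_\pi$, the efficient influence function of $\delta(Q)=r(m_1(Q))-r(m_0(Q))$ at $P$ is $\phi^\dagger$.
\end{theorem}

\begin{proof}
\textbf{Step 1: The derivative.} For a tilt, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{\pi_w^{P_t}(X)}{\pi_w(X)}=\frac{1+t\,\E[h\mid X,T=w]}{1+t\,\E[h\mid X]},
\end{equation}
which tends to $1$ uniformly as $t\to0$. So for small $t$, the law $P_t$ inherits the positivity and moment conditions of $\cM$. Moreover, $|S_w(\mu_w,\pi_w^{P_t})|$ is at most the integrable variable $|\mu_w(X)|+2I_w|V-\mu_w(X)|/\pi_w(X)$. Identity~\eqref{eq:exact}, whose proof does not use $m_w^Z\ne0$, and dominated convergence now give
\[
\frac{m_w(P_t)-m_w(P)}{t}=\E\big[S_w(\mu_w,\pi_w^{P_t})\,h\big]\ \longrightarrow\ \E\big[S_w(\mu_w,\pi_w)\,h\big].
\]
In particular $m_w^Z(P_t)\neq0$ for small $t$, so $P_t\in\cM$. By the chain rule and $\E h=0$,
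\begin{equation}\label{eq:deriv}
\frac{d}{dt}\,\delta(P_t)\Big|_{t=0}=\E[\phi^\dagger h].
\end{equation}

\textbf{Step 2: $\phi^\dagger$ lies in the tangent space.} For $\cM$, the scores are all bounded centered functions. The tangent space is thus $\cH=\{h\in L_2(P):\E h=0\}$, which contains $\phi^\dagger$.

By~\eqref{eq:bayes}, a tilt stays in $\cM_\pi$ exactly when $h$ lies in the closed subspace
\[
\cH_\pi=\big\{h\in\cH:\ \E[h\mid X,T]=\E[h\mid X]\big\}.
\]
The map $h\mapsto h-\E[h\mid X,T]+\E[h\mid X]$ sends $\cH$ continuously onto $\cH_\pi$ and preserves boundedness. So the bounded elements are dense in $\cH_\pi$, which is therefore the tangent space of $\cM_\pi$. It contains $\phi^\dagger$, because $\E[S_w(\mu_w,\pi_w)\mid X,T]=\mu_w(X)$ does not depend on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Randomization gives $\pi_w=p_w$ and $\mu_w(X)=\E[V(w)\mid X]$. Under Assumption~\ref{a:consist} we have $b_w=0$ and $f_w=\mu_w$, so $\phi=\phi^\dagger$ and $\sigma_\dagger^2=\sigma^2<\infty$. Apply Theorems~\ref{thm:inference} and~\ref{thm:bound}.
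\end{proof}

\section{Proof of results under SDA and for count metrics}

\begin{proof}[Proof of Corollary~\ref{c:sda}]
After the substitution~\eqref{eq:sub}, the units are still i.i.d.\ and independent of the design. The prediction of $Z$ equals its true regression, so Assumptions~\ref{a:conv} and~\ref{a:consist} hold for that coordinate. Its residual is zero, which gives $\hat S_w^Z=Z$ and $\Psi_w^Z=Z-\E Z$, and hence~\eqref{eq:sda}. Theorem~\ref{thm:inference} applies as it stands.

The SDA model consists of the laws in $\cM$, or in $\cM_\pi$, under which the outcome $Z$ equals the covariate $Z$ almost surely. On these laws $m_w^Z(Q)=\E_Q[Z]$, so $\delta=\delta'$. Tilts preserve almost sure equalities, so this restriction excludes none of them. Theorems~\ref{thm:optimal} and~\ref{thm:bound} therefore apply as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:count}]
For $\tilde\theta$, put $Z\equiv1$ in Corollary~\ref{c:sda}. In arm $w$,
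\[
\Gamma=\frac{2w-1}{\hat p_w}\big(Y-\hat p_0\hat\mu_1(X)-\hat p_1\hat\mu_0(X)\big).
\]
The array $d$ differs from $\Gamma$ by a constant. Within each arm, $\phi$ differs by a constant from the same expression with $p_0,p_1,\mu_0^*,\mu_1^*$ in place of their estimates. This gives the formulas for $\hat\sigma^2$ and $\sigma^2$.

For $\hat\theta$, apply the proof of Proposition~\ref{p:sample} to fold $k$ alone, with that fold's treatment fractions. These tend to $p_w$ in probability, and now $C_k=0$. We obtain
\[
\hat\theta^{(k)}-\tau=\frac1{n^{(k)}}\sum_{i\in\cD^{(k)}}\phi_i+o_P(n^{-1/2}).
\]
Each sum is $O_P(\sqrt n)$ and $Kn^{(k)}/n\pto1$. Averaging over $k$ gives $\hat\theta-\tau=\Pn\phi+o_P(n^{-1/2})$, so $\hat\theta-\tilde\theta=o_P(n^{-1/2})$.
\end{proof}

\section{Technical lemmas}

The two lemmas below concern the definition and the meaning of the variance bound. Jin and Ba take the corresponding steps from general theory. We prove them to keep the paper self-contained. We work in the setting of Theorem~\ref{thm:bound}, and $\mathcal T$ denotes $\cH$ or $\cH_\pi$ according to the model.

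\begin{lemma}[General submodels]\label{l:paths}
Let $Q_t$ be a curve in the model with $Q_0=P$. Suppose that its densities $q_t$ with respect to a measure $\nu$ satisfy $(\sqrt{q_t}-\sqrt{q_0})/t\to s\sqrt{q_0}/2$ in $L_2(\nu)$. Then $s\in\mathcal T$. If also $\int|S_w(\mu_w,\pi_w^{Q_t})|^2\,d(Q_t+P)$ stays bounded as $t\to0$ for both $w$, then $\delta(Q_t)$ has derivative $\E[\phi^\dagger s]$ at $t=0$.
\end{lemma}

Thus admitting further submodels does not enlarge the tangent space. On any family that contains the tilts and on which $\delta$ is pathwise differentiable, the derivative is a continuous linear functional on $\mathcal T$. By~\eqref{eq:deriv} and density, it is represented by $\phi^\dagger$. The second assertion justifies the differentiation under the integral sign in \citet{jinba}. Some restriction of this kind is needed even for the mean of an unbounded variable.

\begin{proof}
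We use a classical argument \citep[cf.][Chapter~I]{ih}. Suppose that $g_t\to g$ in $P$-probability and that $\int g_t^2\,d(Q_t+P)$ is bounded. Put $G_t=g_t(1+\sqrt{q_t/q_0})/2$. Then
\begin{equation}\label{eq:hellinger}
\frac1t\int g_t\,d(Q_t-P)=\int g_t(\sqrt{q_t}+\sqrt{q_0})\,\frac{\sqrt{q_t}-\sqrt{q_0}}{t}\,d\nu=\E[G_ts]+o(1)\to\E[gs].
\end{equation}
The second equality follows from the Cauchy--Schwarz inequality. For the limit, $G_t$ tends to $g$ in $P$-probability and is bounded in $L_2(P)$, so $G_ts$ is uniformly integrable.

Taking $g_t=1$ gives $\E s=0$. In $\cM_\pi$, the function $u(X)(T-\pi_1(X))$ has mean zero under every $Q_t$ for each bounded $u$. By~\eqref{eq:hellinger} it is orthogonal to $s$. Hence $\E[s\mid X,T=1]=\E[s\mid X,T=0]$, and $s\in\cH_\pi$.

Finally, let $u_t$ be the sign of $\pi_w-\pi_w^{Q_t}$. Then
\[
\E\big|\pi_w-\pi_w^{Q_t}\big|=\int u_t\,(I_w-\pi_w^{Q_t})\,d(P-Q_t)\le\int|q_t-q_0|\,d\nu\to0 .
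\]
So~\eqref{eq:hellinger} applies to each coordinate of $g_t=S_w(\mu_w,\pi_w^{Q_t})$, with $g=S_w(\mu_w,\pi_w)$. Identity~\eqref{eq:exact} and the chain rule finish the proof.
\end{proof}

Call an estimator $\tilde\delta_n$ \emph{regular with limit $W$} if, for every bounded $h\in\mathcal T$, we have $\sqrt n\{\tilde\delta_n-\delta(P_{1/\sqrt n})\}\dto W$ under i.i.d.\ sampling from the tilt $P_{1/\sqrt n}$. The estimator may use an independent random seed. Every estimator that is regular in the usual sense has this property.

\begin{lemma}[Meaning of the bound]\label{l:regular}
Every regular estimator has $\Var(W)\ge\sigma_\dagger^2$. In the setting of Theorem~\ref{thm:optimal}, $\hat\delta$ is regular with limit $N(0,\sigma_\dagger^2)$.
\end{lemma}

\begin{proof}
We take limits in the inequality of \citet{hammersley} and \citet{chapman}; see \citet{takatsu} for related minimax bounds. For the first assertion we may assume $\Var(W)<\infty$ and $\sigma_\dagger>0$. Fix a bounded $h\in\mathcal T$ and put $\beta=\E[\phi^\dagger h]$. The likelihood ratio $\Lambda_n=\prod_i(1+h_i/\sqrt n)$ has mean one and variance
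\[
(1+\E h^2/n)^n-1\le e^{\E h^2}-1 .
\]
By regularity and~\eqref{eq:deriv}, $W_n=\sqrt n\{\tilde\delta_n-\delta(P)\}$ converges in law to $W$ under $P$ and to $W+\beta$ under the tilts. Let $g$ truncate its argument to $[-M,M]$. Applying Cauchy--Schwarz to the covariance of $g(W_n)$ and $\Lambda_n$, and letting $n\to\infty$, gives
\[
\big(\E[g(W+\beta)-g(W)]\big)^2\le\Var(g(W))\,\big(e^{\E h^2}-1\big).
\]
Since $g$ is $1$-Lipschitz, $\Var(g(W))\le\Var(W)$, and the left side tends to $\beta^2$ as $M\to\infty$. Hence $(\E[\phi^\dagger h])^2\le\Var(W)(e^{\E h^2}-1)$. By density this holds for all $h\in\mathcal T$. Take $h=t\phi^\dagger$, divide by $t^2$ and let $t\to0$ to get $\Var(W)\ge\sigma_\dagger^2$.

For the second assertion, $\E\Lambda_n^2$ is bounded. By Cauchy--Schwarz, the remainder $\sqrt n(\hat\delta-\delta(P)-\Pn\phi^\dagger)$ therefore tends to zero in probability under the tilts as well. Under the tilts, $\sqrt n\,\Pn\phi^\dagger$ has characteristic function
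\[
\Big(\E\big[(1+h/\sqrt n)\,e^{iu\phi^\dagger/\sqrt n}\big]\Big)^n=\Big(1+\frac{iu\beta-u^2\sigma_\dagger^2/2+o(1)}{n}\Big)^n,
\]
so it converges to $N(\beta,\sigma_\dagger^2)$. Subtracting $\sqrt n\{\delta(P_{1/\sqrt n})-\delta(P)\}\to\beta$ completes the proof.
\end{proof}

\end{document}
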